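# Limits of N-of-1 Surrogacy: Sharp Regret Guarantees for New Treatments under Invertibility, Additive Confounding and Marginal Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate map for individual-level decisions is validated by its regret on $K$ treatments and then used on others. For finite $K$, the existing guarantee for this step covers only new treatments that reproduce, on each subject, the response to an evaluated treatment. We determine the best possible guarantee when the new responses need only have marginal density at most $B$ relative to the evaluated ones. We assume full mediation, a continuously distributed latent type that can be recovered from each response, and additive confounding with an arbitrary surrogate effect in $[0,1]$. Surrogate maps are unrestricted. Under the most favorable response mechanisms, a map with evaluation regret at most $\varepsilon$ has worst-case regret of order
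$$\min\{1,\;B(\sqrt\varepsilon+\log K/K^2)\}$$
on new treatments, and no invertible mechanism does better. As $K\to\infty$, the constants of the two terms are exactly $2$ and $8$ in the regimes where the respective term dominates. The second term is caused by invertibility, the assumption that makes regret identifiable. If the strength of the surrogate effect may vary across subjects by a fixed factor, a floor of the same order applies to every learning method, even with unlimited data on the $K$ treatments.

## 1 Introduction

A person who tries several treatments can rarely wait for the long-term outcome of each, so the choice must be made from short-term responses. Anonymous (2026) formalize this problem as *N-of-1 surrogacy*. A surrogate map assigns a score to each response, and its *individual-level regret* is the long-term loss from following these scores, averaged over pairs of treatments tried by the same subject. They show that this regret is identified when the responses are covered by an observational study and each response reveals the subject's latent type. The latter condition is called invertibility.

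The main use of a validated map is to rank treatments for which no outcome data exist. Theorem 2 of Anonymous (2026) bounds the regret on such treatments by a multiple of the evaluation regret. It requires overlap for the *joint* law of the latent type and a pair of responses. With finitely many evaluated treatments, this forces a new treatment to copy an evaluated one on almost every subject. An intermediate dose is typically excluded, even if the responses it produces are common among other subjects.

We therefore ask what can be guaranteed under *marginal* overlap, which requires only that the new responses occur somewhere in the evaluation population. Here invertibility becomes an obstacle. A given response is produced by at most $K$ latent types, so it is compared with fewer than $K^2$ other responses, however many subjects are enrolled. Evaluation thus takes place on a graph of bounded degree, whereas a new pair of treatments may compare any two responses.

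Our contributions are as follows. In Section 2, we define the worst-case regret on new treatments under full mediation, additive confounding and marginal overlap. In Section 3.1, we prove two lower bounds for every invertible mechanism with a continuously distributed type: a square-root loss, and a floor of order $\log K/K^2$ that persists at zero evaluation regret. In Section 3.2, we construct a mechanism that attains both, including their leading constants as $K\to\infty$. In Section 3.3, we show that a slight relaxation of additivity makes the floor unavoidable for any method. In Section 4, we show that almost all invertible mechanisms on a large finite space attain the same rate, and give a weaker bound based on maximal correlation. Appendix A.1 discusses earlier work and the origin of our tools.

## 2 Setting

### 2.1 Data-generating process

We use the model of Anonymous (2026) in the limit of infinitely many subjects, with covariates held fixed and suppressed. All spaces are standard Borel, all functions are measurable, and logarithms are natural.

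A subject has a stable latent type $U\sim\mathbb P_U$. Treatment $a\in\{1,\dots,K\}$, where $K\ge2$, produces the response $S(a)=g_a(U)\in\mathcal S$. We call $\mathcal D=(\mathbb P_U,g_1,\dots,g_K)$ a *design*. We assume full mediation throughout: any treatment that produces response $s$ in type $u$ has mean outcome $m(s,u)$.

**Assumption 1 (Invertible, continuously distributed type).** *The law $\mathbb P_U$ has no atoms, and every $g_a$ is injective.*

Let $(A,A')$ be a uniformly random ordered pair of distinct treatments, independent of $U$. We write $\mathbb Q^{\rm eval}$ for the law of $(U,S(A),S(A'))$, $Q$ for the law of $(S(A),S(A'))$, and $\nu$ for the law of $S(A)$. It makes no difference whether a subject tries all $K$ treatments or only a random pair. Under Assumption 1, $\nu$ has no atoms.

The data say nothing about $m(s,u)$ outside the graphs of the $g_a$, so some restriction must link different types. We start from the one under which Anonymous (2026, Theorem 4) obtain a perfect map.

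**Assumption 2 (Additive confounding).** *We have $m(s,u)=h(s)+k(u)$, where $h$ takes values in $[0,1]$.*

### 2.2 Regret on evaluated and on new treatments

A surrogate map $f:\mathcal S\to\mathbb R$ selects the response with the larger score, and ties are resolved unfavorably. Its regret on a pair is
$$\rho_f(u,s,s')=|m(s,u)-m(s',u)|\;\mathbb 1\big\{(f(s)-f(s'))(m(s,u)-m(s',u))\le0\big\}.$$
The evaluation regret is $R^{\rm eval}(f)=\mathbb E_{\mathbb Q^{\rm eval}}[\rho_f]$. Under invertibility and support inclusion it equals the observable pseudo-regret (Anonymous, 2026, Theorem 1), and we treat it as known.

A *test law* $\mathbb Q^{\rm tst}$ is a law of $(U,S,S')$ that is invariant under exchanging $S$ and $S'$. It describes a new subject and the responses to two new treatments, listed in random order. We set $R^{\rm tst}(f)=\mathbb E_{\mathbb Q^{\rm tst}}[\rho_f]$.

The existing guarantee assumes $\mathbb Q^{\rm tst}\ll\mathbb Q^{\rm eval}$. The event
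$$S,S'\in\{g_1(U),\dots,g_K(U)\}$$
has probability one under $\mathbb Q^{\rm eval}$, so it must then have probability one under $\mathbb Q^{\rm tst}$. We replace this requirement by the following one.

**Assumption 3 (Marginal overlap).** *For a given $B\ge1$, the law of $S$ under $\mathbb Q^{\rm tst}$ is at most $B\nu$.*

**Definition 1 (Worst-case test regret).** *Let $\Psi_{\mathcal D}(\varepsilon,B)$ be the supremum of $R^{\rm tst}(f)$ over all outcome models satisfying Assumption 2, all test laws satisfying Assumption 3, and all maps with $R^{\rm eval}(f)\le\varepsilon$. Let $\Psi_K(\varepsilon,B)$ be the infimum of $\Psi_{\mathcal D}(\varepsilon,B)$ over all designs with $K$ treatments that satisfy Assumption 1.*

Thus $\Psi_{\mathcal D}\le1$ is the best guarantee that evaluation regret provides for the design $\mathcal D$. The quantity $\Psi_K$ measures how good this guarantee can become under any further assumptions on the invertible mechanisms. We abbreviate
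$$\ell_K=\frac{\log K}{K^2}.$$

## 3 Generalization under marginal overlap

### 3.1 Lower bounds for every design

**Theorem 1 (Square-root loss and floor).** *Let $\mathcal D$ satisfy Assumption 1, and let $B\ge1$ and $\varepsilon\ge0$. Then:*

1. *$\Psi_{\mathcal D}(\varepsilon,B)\ge\min\{1,2B\sqrt\varepsilon\}$.*
2. *$\Psi_{\mathcal D}(0,B)\ge\min\{1,B\ell_K\}$.*
3. *For every $\eta\in(0,\frac12]$ there is $K_0$, depending only on $\eta$, such that $\Psi_{\mathcal D}(0,B)\ge\min\{1,8(1-\eta)B\ell_K\}$ if $K\ge K_0$.*

We prove Theorem 1 in Appendix A.5.1. The examples have no confounding and no shift in the population of types. They use two new treatments, each invertible outside a null set. For $B=1$, both new treatments have response law exactly $\nu$. In parts 2 and 3, the map has zero regret on every evaluated pair for every type.

### 3.2 A design that attains the lower bounds

A design generalizes well if any two sufficiently large sets of responses are compared often.

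**Definition 2 (Mixing).** *For $\beta\ge0$ and $\zeta>0$, a design is $(\beta,\zeta)$-mixing if all disjoint $P,N\subseteq\mathcal S$ with $\nu(P)=\nu(N)=\alpha$ satisfy $Q(P\times N)\ge\zeta(\alpha-\beta)_+^2$.*

**Proposition 1 (From mixing to regret).** *If $\nu$ has no atoms and $\mathcal D$ is $(\beta,\zeta)$-mixing, then for every integer $r\ge2$,*
$$\Psi_{\mathcal D}(\varepsilon,B)\le2B\left(r\beta+\sqrt{\frac{r\,\varepsilon}{(r-1)\zeta}}\right).\tag{1}$$

The proof is in Appendix A.2 and does not use invertibility. If a subject's responses are i.i.d. with an atomless law, the design is $(0,1)$-mixing, and letting $r\to\infty$ gives $\Psi_{\mathcal D}\le2B\sqrt\varepsilon$. The floor in Theorem 1 is therefore a cost of invertibility.

**Example 1 (Free design).** Let $\Gamma$ be the free group with generators $\gamma_1,\dots,\gamma_K$. The type $U=(U_\gamma)_{\gamma\in\Gamma}$ has i.i.d. non-constant coordinates, and each treatment permutes them:
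$$g_a(U)=T_aU,\qquad (T_aU)_\gamma=U_{\gamma_a\gamma}.$$
Assumption 1 holds, and $\nu=\mathbb P_U$. If the coordinates are fair bits, we may view $U$ as a uniform point of $[0,1]^d$, for any $d$, and each treatment as a permutation of its binary digits.

**Theorem 2 (Optimality of the free design).** *For every $\eta\in(0,\frac12]$ there are $C_\eta$ and $K_0$ such that, for all $K\ge K_0$, $B\ge1$ and $\varepsilon\ge0$, the free design satisfies*
$$\Psi_{\mathcal D}(\varepsilon,B)\le8(1+\eta)B\ell_K+C_\eta B\sqrt\varepsilon,\tag{2}$$
$$\Psi_{\mathcal D}(\varepsilon,B)\le2(1+\eta)B\sqrt\varepsilon+C_\eta B\ell_K.\tag{3}$$

We prove Theorem 2 in Appendix A.5.2. Combining it with Theorem 1, and using $\Psi_K\le1$ for the finitely many small values of $K$, gives our main result.

**Corollary 1 (Best possible guarantee).** *There is an absolute constant $C$ such that for all $K\ge2$, $B\ge1$ and $\varepsilon\ge0$,*
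$$\tfrac12\min\{1,B(\sqrt\varepsilon+\ell_K)\}\le\Psi_K(\varepsilon,B)\le C\min\{1,B(\sqrt\varepsilon+\ell_K)\}.$$
*As $K\to\infty$, uniformly in $B\ge1$,*
$$\Psi_K(\varepsilon,B)=\begin{cases}(1+o(1))\min\{1,\,8B\ell_K\}&\text{if }\sqrt\varepsilon=o(\ell_K),\\[2pt](1+o(1))\min\{1,\,2B\sqrt\varepsilon\}&\text{if }\ell_K=o(\sqrt\varepsilon).\end{cases}$$

Theorems 1 and 2 also determine how many treatments must be evaluated. Suppose zero evaluation regret is to certify test regret at most $\tau<1$. Solving $8B\ell_K=(1+o(1))\tau$ shows that the smallest $K$ for which some design satisfying Assumption 1 achieves this is
$$(2+o(1))\sqrt{(B/\tau)\log(B/\tau)}\qquad\text{as }B/\tau\to\infty.$$

### 3.3 Beyond additive confounding

Theorem 1 limits guarantees that are based on regret. Under exact additivity, the magnitudes of outcome contrasts may carry further information about $h$. We now show that this information cannot remove the floor once effect sizes may vary between subjects.

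**Assumption 4 (Common ordering).** *For a given $\kappa\in(0,1]$, there is $h:\mathcal S\to[0,1]$ such that, for every $u$ and whenever $h(s)\ge h(s')$,*
$$\kappa\,(h(s)-h(s'))\le m(s,u)-m(s',u)\le h(s)-h(s').$$

The case $\kappa=1$ is Assumption 2. For every $\kappa$, the map $f=h$ is perfect for all subjects and all treatments.

**Theorem 3 (A floor for every method).** *Let $\mathcal D$ satisfy Assumption 1, and let $\kappa\in(0,1)$ and $B\ge1$.*

1. *Under Assumptions 3 and 4, every map satisfies $R^{\rm tst}(f)\le\Psi_{\mathcal D}(R^{\rm eval}(f)/\kappa,B)$.*
2. *There are models $m_1,m_2$ satisfying Assumption 4 and a test law satisfying Assumption 3 such that $m_1(g_a(u),u)=m_2(g_a(u),u)$ for all $a$ and $u$, while every map satisfies*
$$R_1^{\rm tst}(f)+R_2^{\rm tst}(f)\ge\kappa(1-\kappa)\min\{1,B\ell_K/2\}.$$

We prove Theorem 3 in Appendix A.5.3. With the same additive noise, the two models generate identical data, even if the latent types and all $K$ potential outcomes are revealed. Any learned map therefore has expected test regret at least half the displayed bound in one of them. Conversely, on the free design every map with zero evaluation regret has test regret $O(B\ell_K)$. For fixed $\kappa<1$ and unlimited data, minimizing evaluation regret is thus optimal up to a constant factor on that design.

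## 4 Examples

**Typical finite designs.** The rate of the free design is also attained by almost every invertible design on a large finite space.

**Proposition 2 (Random mechanisms).** *Let $U$ be uniform on $\mathcal S=\{1,\dots,n\}$, and let $g_1,\dots,g_K$ be independent uniform permutations. There is an absolute constant $C$ such that for each fixed $K\ge2$, with probability tending to one as $n\to\infty$,*
$$\Psi_{\mathcal D}(\varepsilon,B)\le CB(\sqrt\varepsilon+\ell_K)\qquad\text{for all }\varepsilon\ge0,\ B\ge1.$$

The proof is in Appendix A.5.4.

**A bound from maximal correlation.** Let $\lambda$ be the supremum of $|\mathbb E_Q[\phi(S)\psi(S')]|$ over centered functions of unit $L^2(\nu)$ norm. It depends only on the law of the short-term responses. Taking centered indicators gives $Q(P\times N)\ge\alpha^2-\lambda\alpha$, so every design is $(\lambda,1)$-mixing. For atomless $\nu$, Proposition 1 yields
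$$\Psi_{\mathcal D}(\varepsilon,B)\le4B\lambda+2B\sqrt{2\varepsilon}.\tag{4}$$

**Rotations.** The simulations of Anonymous (2026) use, up to a covariate shift, $S(a)=M_aU$ with $M_a$ orthogonal and $U$ Gaussian. Such a design never compares responses of different norms. Let $h$ be the indicator of a centered ball of $\nu$-measure $\frac12$, and let $f=1-h$. Then $R^{\rm eval}(f)=0$, while a test law that pairs the ball with its complement gives regret one. Hence $\Psi_{\mathcal D}(0,1)=1$.

Rotations can do much better when $U$ is uniform on the unit sphere in $\mathbb R^3$. For every prime $p\equiv1\pmod4$, Lubotzky, Phillips & Sarnak (1986; 1987) construct $K=p+1$ rotations such that $W\phi=\sum_a\phi\circ M_a$ has norm at most $2\sqrt p$ on centered $L^2$ functions. On this space,
$$\lambda=\frac{\|W^*W-KI\|}{K(K-1)}\le\frac3K.$$
By (4), these linear mechanisms have a floor of at most $12B/K$.

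## 5 Discussion

Under marginal overlap and a common ordering of responses, individual-level regret can certify a map on treatments that copy no evaluated one, provided the design mixes. The guarantee necessarily loses a square root. With an invertible, continuously distributed type, it also has a floor that additional subjects cannot lower.

Our bounds are worst-case over measurable maps and surrogate effects. Quantitative restrictions such as linearity may allow better ones. The free design is a benchmark, and we do not claim that real treatments mix equally well. Whether smooth mechanisms in a fixed dimension can attain the floor $\log K/K^2$ remains open; the rotations above give $O(1/K)$.

## References

M. Abért and B. Weiss. Bernoulli actions are weakly contained in any free action. *Ergodic Theory and Dynamical Systems*, 33, 2013.

N. Alon and Y. Azar. Sorting, approximate sorting, and searching in rounds. *SIAM Journal on Discrete Mathematics*, 1, 1988.

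Anonymous. N-of-1 surrogacy: Evaluating and learning surrogate maps for individual-level treatment decisions. Under review at ICLR 2027, 2026.

S. Athey, R. Chetty, G. W. Imbens, and H. Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, 93, 2026.

M. Axenovich, J.-S. Sereni, R. Snyder, and L. Weber. Bipartite independence number in graphs with bounded maximum degree. arXiv:2002.10930, 2020.

Á. Backhausz and B. Szegedy. On large girth regular graphs and random processes on trees. arXiv:1406.4420, 2014.

A. Bibaut, N. Kallus, and A. Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.

B. Bollobás and G. Brightwell. Graphs whose every transitive orientation contains almost every relation. *Israel Journal of Mathematics*, 59, 1987.

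L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. *Groups, Geometry, and Dynamics*, 4, 2010.

M. Buyse, G. Molenberghs, T. Burzykowski, D. Renard, and H. Geys. The validation of surrogate endpoints in meta-analyses of randomized experiments. *Biostatistics*, 1, 2000.

D. Chakraborti. Extremal bipartite independence number and balanced coloring. *European Journal of Combinatorics*, 2023.

D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 45, 2017.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. Lubotzky, R. Phillips, and P. Sarnak. Hecke operators and distributing points on the sphere, I and II. *Communications on Pure and Applied Mathematics*, 39, 1986, and 40, 1987.

A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

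W. Perkins and Y. Wang. On the hardness of finding balanced independent sets in random bipartite graphs. arXiv:2307.13921, 2023.

M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Annals of Probability*, 45, 2017.

A. S. Wein. Optimal low-degree hardness of maximum independent set. *Mathematical Statistics and Learning*, 4, 2022.

## A Appendix

### A.1 Related work

**Surrogates for new treatments.** Meta-analytic validation (Buyse et al., 2000), the surrogate index (Athey et al., 2026) and its instrumental-variable versions (Bibaut et al., 2024) concern average effects. The closest result for individual-level regret is Theorem 2 of Anonymous (2026). Our Theorem 1 shows that both of its conclusions, preservation of zero regret and linear transfer, fail when joint overlap is weakened to marginal overlap.

**Ranking from a fixed comparison graph.** Bollobás & Brightwell (1987) and Alon & Azar (1988) study how much of an order is determined by one round of comparisons. Pananjady et al. (2017, Theorem 1) derive minimax lower bounds from sets of items that are never compared, which is also the idea behind our Theorem 3. These losses weight all pairs equally. In our problem, the test pairs are chosen adversarially subject to a marginal constraint and are weighted by an unknown effect size.

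**Sets with no edges between them.** In bipartite graphs of degree $d$, the guaranteed density of two such sets has order $\log d/d$ (Axenovich et al., 2020). Chakraborti (2023) obtains $(1-o(1))\log d/d$ by taking a random set and its non-neighbors. Lemma 3 starts from this construction and adds a second round, which doubles the resulting regret. Randomizing the cells of a fine partition to obtain measurable sets follows Abért & Weiss (2013).

**Entropy and overlap arguments.** Lemma 1 is a form of the entropy inequality for factors of i.i.d. processes (Bowen, 2010; Backhausz & Szegedy, 2014), and we include the standard counting proof. The use of correlated copies in Proposition 3 comes from Gamarnik & Sudan (2017) and Rahman & Virág (2017). Fixing the new mass contributed by each copy follows Wein (2022). Perkins & Wang (2023) use this method to find the sharp threshold for local algorithms that seek balanced independent sets in random bipartite graphs. Our comparison graph is instead a union of $K$-cliques, and we need a lower bound on the mass of comparisons between two sets.

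### A.2 From mixing to regret

**Proof of Proposition 1.** Fix $h$, a map $f$ with $R^{\rm eval}(f)\le\varepsilon$, and a test law satisfying Assumption 3. Let $Q'$ be the test law of $(S,S')$.

**Step 1: Reduction to level sets.** For $t\in[0,1]$, let $L_t=\{h>t\}$ and
$$M_t=\{(s,s')\in L_t\times L_t^c:\ f(s)\le f(s')\}.$$
Then $\rho_f(u,s,s')=\int_0^1[\mathbb 1_{M_t}(s,s')+\mathbb 1_{M_t}(s',s)]\,dt$. By symmetry,
$$R^{\rm eval}(f)=2\int_0^1Q(M_t)\,dt,\qquad R^{\rm tst}(f)=2\int_0^1Q'(M_t)\,dt.\tag{5}$$

**Step 2: Large test regret forces many misranked product sets.** Fix $t$ with $Q'(M_t)>0$, drop the index, and take $0<q<Q'(M)/B$. Marginal overlap gives $\nu(L)>q$ and $\nu(L^c)>q$.

Cut disjoint slices $P_1,\dots,P_{r-1}$ from $L$ in increasing order of $f$, and $N_1,\dots,N_{r-1}$ from $L^c$ in decreasing order of $f$, each of measure $q/r$. Ties can be split because $\nu$ has no atoms. There are then quantiles $x_i,y_j$ with
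$$L\cap\{f<x_i\}\subseteq P_1\cup\dots\cup P_i\subseteq\{f\le x_i\},$$
$$L^c\cap\{f>y_j\}\subseteq N_1\cup\dots\cup N_j\subseteq\{f\ge y_j\}.$$

Let $i+j\le r$, and suppose that $x_i>y_j$. Every $(s,s')\in M$ then has $f(s)<x_i$ or $f(s')>y_j$. Marginal overlap gives $Q'(M)\le B(i+j)q/r\le Bq$, a contradiction. Hence $x_i\le y_j$, and so $P_i\times N_j\subseteq M$.

**Step 3: Summation.** There are $r(r-1)/2$ such pairs $(i,j)$, and the corresponding product sets are disjoint. Mixing gives
$$Q(M)\ge\frac{(r-1)\zeta}{2r}\,(q-r\beta)_+^2.$$
Letting $q\uparrow Q'(M)/B$, we obtain
$$Q'(M)\le B\left(r\beta+\sqrt{\frac{2r\,Q(M)}{(r-1)\zeta}}\right).\tag{6}$$
This also holds when $Q'(M)=0$. Integrating over $t$ and using (5) and Jensen's inequality proves (1). ∎

### A.3 Mixing of the free design

A *labelling* is a finite-valued function $\xi$ of an i.i.d. field $\omega=(\omega_\gamma)_{\gamma\in\Gamma}$. The coordinates may have any law, so we can enlarge them with extra randomness. Put $Z_a=\xi(T_a\omega)$. Let $\pi$ be the common law of $\xi(\omega)$ and the $Z_a$, and let $\Pi$ be the law of $(Z_1,\dots,Z_K)$. We write $H$ for Shannon entropy.

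**Lemma 1 (Entropy inequality).** *Every labelling satisfies $H(\Pi)\ge(K-1)H(\pi)$.*

*Proof.* A labelling can be approximated in probability by labellings that depend on finitely many coordinates. By continuity of entropy, we may assume that $\xi$ is of this kind.

Let $\sigma_1,\dots,\sigma_K$ be independent uniform permutations of $\{1,\dots,n\}$. They define a right action of $\Gamma$ by $v\gamma_a=\sigma_a(v)$. Give the points i.i.d. marks $\omega_v$, and set $x_v=\xi((\omega_{v\gamma})_{\gamma\in\Gamma})$.

For fixed distinct pairs $(v,\gamma)\ne(v',\gamma')$, the probability that $v\gamma=v'\gamma'$ is $O(1/n)$. Indeed, expose the permutations along the two reduced words one value at a time. Each new value hits a previously visited point with probability $O(1/n)$. Computing first and second moments now shows that the empirical law of $(x_{\sigma_1(v)},\dots,x_{\sigma_K(v)})$, $v\le n$, converges to $\Pi$ in probability.

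Next fix a possible empirical law $\Pi'$. Its marginals must all equal the empirical law $\pi'$ of $x$. Let $\mathcal T(\cdot)$ denote the number of length-$n$ sequences with a given empirical law. For a fixed sequence $x$ with empirical law $\pi'$, the $K$ sequences $x\circ\sigma_a$ are independent and uniform among all such sequences. The expected number of sequences $x$ that produce $\Pi'$ is therefore
$$\mathcal T(\pi')\,\frac{\mathcal T(\Pi')}{\mathcal T(\pi')^K}=\exp\big\{n[H(\Pi')-(K-1)H(\pi')]+O(\log n)\big\},\tag{7}$$
uniformly in $\Pi'$. There are polynomially many possible $\Pi'$. If the lemma failed, then with probability tending to one no sequence would produce an empirical law in some fixed neighborhood of $\Pi$. This contradicts the preceding paragraph. ∎

**Lemma 2 (Pairs of rare labels).** *Let a labelling take values in $\{0\}\cup\Sigma$, with $w=\pi(\Sigma)>0$ and $0\notin\Sigma$. For every symmetric $F\subseteq\Sigma\times\Sigma$,*
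$$\sqrt{\mathbb P\big((Z_A,Z_{A'})\in F\big)}\ \ge\ \sqrt{(1-w)^{K-2}\,\pi^{\otimes2}(F)}-\sqrt{\frac{2w\log(e|\Sigma|/w)}{K(K-1)}}.$$

*Proof.* Let $E$ be the event that exactly two of the $K$ labels are nonzero and that they form a pair in $F$. Then
$$\pi^{\otimes K}(E)=\binom K2(1-w)^{K-2}\pi^{\otimes2}(F),\qquad\Pi(E)\le\binom K2\,\mathbb P\big((Z_A,Z_{A'})\in F\big).$$
By data processing, the Hellinger lower bound on relative entropy, and Lemma 1,
$$\Big(\sqrt{\pi^{\otimes K}(E)}-\sqrt{\Pi(E)}\Big)^2\le{\rm KL}(\Pi\,\|\,\pi^{\otimes K})=KH(\pi)-H(\Pi)\le H(\pi).$$
Finally, $H(\pi)\le w\log(1/w)+w+w\log|\Sigma|$. Dividing by $\binom K2$ and taking square roots gives the claim. ∎

Suppose that $K\to\infty$, that $|\Sigma|$ is fixed, and that $w/\ell_K$ stays in a compact subset of $(0,\infty)$. Then $Kw\to0$ and $\log(e|\Sigma|/w)=(2+o(1))\log K$. Lemma 2 becomes
$$\sqrt{\mathbb P\big((Z_A,Z_{A'})\in F\big)}\ \ge\ (1-o(1))\sqrt{\pi^{\otimes2}(F)}-(2+o(1))\sqrt{w\ell_K},\tag{8}$$
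with error terms that are uniform over labellings.

**Proposition 3 (Mixing of the free design).** *For every $\eta\in(0,\frac12]$ there is $\zeta_\eta>0$ such that, for all sufficiently large $K$, the free design is*

1. *$(16\ell_K/\eta^2,\ (1-\eta)^2)$-mixing, and*
2. *$(2(1+\eta)\ell_K,\ \zeta_\eta)$-mixing.*

*Proof.* Say that a labelling with values in $\{0,1,-1\}$ has *density* $\alpha$ if $\pi(1)=\pi(-1)=\alpha$. Write $\chi=\mathbb P(Z_A=1,Z_{A'}=-1)$. For $\xi=\mathbb 1_P-\mathbb 1_N$, we have $\chi=Q(P\times N)$.

**Step 1: Thinning.** Add an independent uniform mark $t_\gamma\in[0,1]$ to each coordinate, and replace $\xi$ by $\xi\cdot\mathbb 1\{t_{\rm id}\le\theta\}$. The label $Z_a$ uses the mark $t_{\gamma_a}$, and these $K$ marks are independent. Hence $\alpha$ is multiplied by $\theta$ and $\chi$ by $\theta^2$. A lower bound on $\chi/\alpha^2$ that holds for all labellings of one density therefore holds at every larger density. To prove $(\beta,\zeta)$-mixing, it suffices to show $\chi\ge\zeta\beta^2$ for all labellings of density $\beta$.

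**Step 2: One copy.** Let $\alpha=x\ell_K$ with $x$ fixed. Apply (8) with $F=\{(1,-1),(-1,1)\}$, so that $w=2\alpha$ and $\pi^{\otimes2}(F)=2\alpha^2$. This gives
$$\sqrt\chi/\alpha\ge1-2/\sqrt x-o(1).\tag{9}$$
Taking $x=16/\eta^2$ proves part 1.

**Step 3: Correlated copies.** For part 2, let $\xi$ have density $\alpha=2(1+\eta)\ell_K$, and set
$$\delta=2\eta\ell_K,\qquad J=\lceil5/\eta^2\rceil.$$
We construct fields $\omega^0=\omega,\omega^1,\dots,\omega^J$, each with the law of $\omega$, such that
$$\mathbb P\big(\xi(\omega^j)\ne0,\ \xi(\omega^0)=\dots=\xi(\omega^{j-1})=0\big)=\delta,\qquad1\le j\le J.\tag{10}$$

Obtain $\omega^j$ from $\omega^{j-1}$ by resampling each coordinate independently with probability $\theta$. At $\theta=0$, the probability in (10) is zero. At $\theta=1$, it equals $2\alpha(1-2\alpha-(j-1)\delta)$, which exceeds $\delta$ for large $K$.

This probability is continuous in $\theta$. To see this, take a labelling that depends on $b$ coordinates and differs from $\xi$ with probability at most $\tau$. Changing $\theta$ to $\theta'$ changes the probability by at most $2\tau+b|\theta-\theta'|$, and $\tau$ can be arbitrarily small. Hence some $\theta$ gives (10).

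The vectors $(\omega^0_\gamma,\dots,\omega^J_\gamma)$ are i.i.d. over $\gamma$. Thus
$$\bar\xi=(\xi(\omega^0),\dots,\xi(\omega^J))$$
is a labelling. Denote its law by $\bar\pi$. It has fewer than $3^{J+1}$ nonzero values, and by (10) it is nonzero with probability $w=2\alpha+J\delta$.

**Step 4: Counting opposite pairs.** Let $F$ consist of the pairs of vectors $(z,z')$ with $z_jz'_j=-1$ for some $0\le j\le J$. A union bound gives
$$\mathbb P\big((\bar Z_A,\bar Z_{A'})\in F\big)\le2(J+1)\chi.$$

Call a vector *new at $j$* if its first nonzero entry has index $j$. For $1\le j\le J$, let $F_j\subseteq F$ contain the pairs with $z_jz_j'=-1$ in which at least one vector is new at $j$. The $F_j$ are disjoint, because $j$ is the larger of the two first nonzero indices.

Let $\delta_j^\pm$ be the probability that $\bar\xi$ is new at $j$ with entry $\pm1$. Since $\delta_j^++\delta_j^-=\delta$,
$$\bar\pi^{\otimes2}(F_j)=2\big[\alpha^2-(\alpha-\delta_j^+)(\alpha-\delta_j^-)\big]\ge2\delta(\alpha-\delta/4).$$
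Consequently,
$$\bar\pi^{\otimes2}(F)\ge(8J\eta+6J\eta^2)\ell_K^2\ge(8J\eta+30)\ell_K^2,$$
$$4w\ell_K=(8J\eta+16+16\eta)\ell_K^2\le(8J\eta+24)\ell_K^2.$$
Applying (8) to $\bar\xi$ yields
$$\sqrt{2(J+1)\chi}\ge\Big(\sqrt{8J\eta+30}-\sqrt{8J\eta+24}-o(1)\Big)\ell_K.$$
The difference of the square roots is positive and depends only on $\eta$. Hence $\chi\ge\zeta_\eta\alpha^2$ for some $\zeta_\eta>0$ and all large $K$. Step 1 completes the proof. ∎

### A.4 Uncompared sets in arbitrary designs

In this section, Assumption 1 holds. We use two standard facts (Kechris, 1995, Sections 15 and 17). An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Any two atomless standard probability spaces are isomorphic modulo null sets.

Fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal S$, each refining the previous one, that together separate points. For $s\in\mathcal S$, let
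$$V(s)=\{s\}\cup\{g_{a'}(u):\ g_a(u)=s\text{ for some }u\text{ and some }a\ne a'\}.$$
The relation $s'\in V(s)$ is symmetric and defines the *comparison graph*. Invertibility gives $|V(s)|\le1+K(K-1)\le K^2$. We call two disjoint sets *uncompared* if no edge joins them.

**Lemma 3 (Four sets).** *Suppose that $|V(s)|\le\Delta$ for all $s$. Let $\theta\in(0,\frac14]$ and $\alpha>0$ satisfy*
$$\alpha<\theta\exp\{-\Delta\alpha/(1-\theta)\}.\tag{11}$$
*Then there are disjoint Borel sets $P_1,P_2,N_1,N_2$, each of $\nu$-measure $\alpha$, such that the pairs $(P_1,N_1)$, $(P_1,N_2)$ and $(P_2,N_1)$ are uncompared.*

*Proof.* Choose $\alpha_0>\alpha$ that still satisfies (11). Put
$$c=\exp\{-\Delta\alpha_0/(1-\theta)\},\qquad c_s=(1-\alpha_0)^{|V(s)|}.$$
We use the bound $\log(1-x)\ge-x/(1-\theta)$ for $0\le x\le\theta$. Since $\alpha_0\le\theta$, it gives $c_s\ge c\ge\alpha_0/\theta\ge4\alpha_0$.

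**Step 1: Random sets.** Give every cell of $\mathcal P_n$ two independent uniform marks in $[0,1]$, independently across cells. Let $x_s,y_s$ be the marks of the cell containing $s$. Define the Borel sets
$$P=\{s:x_s\le\alpha_0\},\qquad C=\{s:V(s)\cap P=\varnothing\},$$
$$N=\{s\in C:y_s\le\alpha_0/c_s\},\qquad C'=\{s:V(s)\cap N=\varnothing\}.$$
For every realization, $(P,C)$ and $(N,C')$ are uncompared.

**Step 2: Expected sizes.** Membership of $s$ in these sets depends only on marks within graph distance two of $s$. For large $n$, these finitely many points lie in distinct cells. Then
$$\mathbb P(s\in P)=\mathbb P(s\in N)=\alpha_0,\qquad\mathbb P(s\in C)=c_s\ge c.$$
Conditioning on the $x$-marks and applying Jensen's inequality gives
$$\begin{aligned}\mathbb P(s\in C')&=\mathbb E\exp\Big\{\sum_{s'\in V(s)}\mathbb 1_C(s')\log(1-\alpha_0/c_{s'})\Big\}\\&\ge\exp\Big\{\sum_{s'\in V(s)}c_{s'}\log(1-\alpha_0/c_{s'})\Big\}\ge c,\end{aligned}$$
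where the last step uses $\alpha_0/c_{s'}\le\theta$.

**Step 3: Concentration.** Graph balls are finite and $\nu$ has no atoms. Hence the radius-two balls around $s$ and $s'$ are disjoint for $\nu^{\otimes2}$-almost every pair. For such a pair, the membership indicators are independent once $n$ is large. By dominated convergence, the variances of $\nu(P),\nu(N),\nu(C),\nu(C')$ tend to zero. The first two means tend to $\alpha_0$, and the last two have limit inferior at least $c$. Some realization therefore satisfies
$$\nu(P),\nu(N)>\alpha,\qquad\nu(C),\nu(C')>4\alpha.$$
Choose, in order, sets of measure $\alpha$ with $P_1\subseteq P$, $N_1\subseteq N$, $N_2\subseteq C\setminus N_1$ and $P_2\subseteq C'\setminus(P_1\cup N_1\cup N_2)$. Since $N\subseteq C$, they have the required properties. ∎

For $\Delta=K^2$, we use two choices of parameters in (11).

- The choice $\alpha=\ell_K/4$ and $\theta=1/4$ works for every $K\ge2$, because $\ell_K<K^{-1/3}$.
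- The choice $\alpha=2(1-\eta)\ell_K$ and $\theta=\eta/2$ works for large $K$. The right side of (11) is then $(\eta/2)K^{-2(1-\eta)/(1-\eta/2)}$, whose exponent is strictly greater than $-2$.

**Lemma 4 (New treatments with a prescribed pairing).** *Let $P_1,N_1,\dots,P_r,N_r$ be disjoint Borel sets with $\nu(P_i)=\nu(N_i)$, and let $q=\sum_i\nu(P_i)$. There are two new mechanisms, injective outside a $\mathbb P_U$-null set and with response laws at most $B\nu$, with the following property. With probability $\min\{1,2Bq\}$, one response lies in $P_i$ and the other in $N_i$ for some $i$.*

*Proof.* If $2q>1/B$, shrink the sets, keeping paired measures equal, until $2q=1/B$. Choose a set $G$ of measure $1/B$ that contains all of them. Let $I$ be a $\nu$-preserving involution that exchanges each $P_i$ with $N_i$ modulo null sets and fixes all other points. Let $g_b$ be an isomorphism from the type space to $(G,B\nu|_G)$, and put $g_{b'}=I\circ g_b$. Both responses have law $B\nu|_G$. They form a designated pair when $g_b(U)$ lies in the union of the sets, and coincide otherwise. ∎

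### A.5 Deferred proofs

#### A.5.1 Proof of Theorem 1

Throughout, we take $m(s,u)=h(s)$.

**Parts 2 and 3.** Take the sets from Lemma 3, and define
$$h=\mathbb 1_{P_1\cup P_2},\qquad f=\mathbb 1_{P_1}+2\cdot\mathbb 1_{N_2}+3\cdot\mathbb 1_{P_2}+4\cdot\mathbb 1_{N_1}.$$
Up to exchanging the two responses, a pair has positive regret exactly when it lies in
$$(P_1\times N_1)\cup(P_1\times N_2)\cup(P_2\times N_1),$$
and the regret is then one. These pairs of sets are uncompared, so $R^{\rm eval}(f)=0$.

Apply Lemma 4, pairing $P_1$ with $N_2$ and $P_2$ with $N_1$. This gives $R^{\rm tst}(f)=\min\{1,4B\alpha\}$. The two choices of $\alpha$ after Lemma 3 prove parts 2 and 3.

**Part 1.** We may assume $\varepsilon>0$. Fix $0<q<\min\{\sqrt\varepsilon,\frac12\}$. Choose an integer $r$ with $(1+1/r)q^2<\varepsilon$, and then $p>q/r$ with $2rp\le1$ and $r(r+1)p^2<\varepsilon$.

Give the cells of $\mathcal P_n$ independent labels in $\{0,1,\dots,2r\}$, each nonzero label having probability $p$. Let $f(s)$ be the label of the cell containing $s$, and let $h=\mathbb 1\{f\text{ is odd}\}$.

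A pair has regret one if one label is odd and the other is even and larger. Otherwise it has regret zero. There are $r(r+1)$ such ordered pairs of labels, and two points in the same cell incur no regret. Hence $\mathbb E[R^{\rm eval}(f)]\le r(r+1)p^2$. By Markov's inequality, the event $R^{\rm eval}(f)\le\varepsilon$ has probability bounded away from zero, uniformly in $n$.

The measure of each nonzero label class has mean $p$ and variance at most $\sum_{G\in\mathcal P_n}\nu(G)^2$. This tends to zero because $\nu$ has no atoms. Some realization thus has $R^{\rm eval}(f)\le\varepsilon$ and all $2r$ classes of measure at least $q/r$.

Apply Lemma 4 to subsets $P_i\subseteq\{f=2i-1\}$ and $N_i\subseteq\{f=2i\}$ of measure $q/r$. This gives $R^{\rm tst}(f)=\min\{1,2Bq\}$. Letting $q\uparrow\min\{\sqrt\varepsilon,\frac12\}$ and using $B\ge1$ proves the claim. ∎

#### A.5.2 Proof of Theorem 2

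Part 2 of Proposition 3 and (1) with $r=2$ give
$$\Psi_{\mathcal D}(\varepsilon,B)\le8(1+\eta)B\ell_K+2B\sqrt{2\varepsilon/\zeta_\eta},$$
which is (2).

For (3), choose $r\ge2$ and $\eta'\in(0,\frac12]$ such that $\sqrt{r/(r-1)}/(1-\eta')\le1+\eta$. Part 1 of Proposition 3 with parameter $\eta'$, together with (1), gives
$$\Psi_{\mathcal D}(\varepsilon,B)\le2(1+\eta)B\sqrt\varepsilon+32rB\ell_K/\eta'^2.\qquad∎$$

#### A.5.3 Proof of Theorem 3

**Part 1.** Let $\rho_f^h$ be the pair regret in the additive model $m(s,u)=h(s)$. Under Assumption 4, contrasts of $m$ and of $h$ have the same sign, so $\kappa\rho_f^h\le\rho_f\le\rho_f^h$. The additive model therefore has evaluation regret at most $R^{\rm eval}(f)/\kappa$ and test regret at least $R^{\rm tst}(f)$. Definition 1 gives the claim.

**Part 2.** By Lemma 3, there are uncompared sets $P,N$, each of measure $\ell_K/4$. Let $\mathcal U_P$ be the set of types with an evaluated response in $P$, and define $\mathcal U_N$ likewise. These two sets are disjoint. Let $w_1$ equal $\kappa$ on $\mathcal U_P$ and one elsewhere, and let $w_2$ equal $\kappa$ on $\mathcal U_N$ and one elsewhere. Define
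$$m_1(s,u)=w_1(u)\big(\mathbb 1_P(s)+\kappa\mathbb 1_N(s)\big),\qquad m_2(s,u)=w_2(u)\big(\kappa\mathbb 1_P(s)+\mathbb 1_N(s)\big).$$
Both models satisfy Assumption 4, with $h$ equal to the factor in parentheses.

If $g_a(u)\in P$, then $w_1(u)=\kappa$ and $w_2(u)=1$, so both models give outcome $\kappa$. The case $g_a(u)\in N$ is symmetric. At all other evaluated responses, both give zero.

On a pair in $P\times N$, the two models prefer opposite responses, each by a margin of at least $\kappa(1-\kappa)$ for every type. Any map incurs at least this regret in one of the models. By Lemma 4, there is a test law under which such pairs have probability $\min\{1,B\ell_K/2\}$. ∎

#### A.5.4 Proof of Proposition 2

Since $\Psi_{\mathcal D}\le1$, we may assume that $K$ exceeds a large absolute constant.

**Step 1: Mixing.** For $\xi:\mathcal S\to\{0,1,-1\}$, put $Z_a=\xi(g_a(U))$, and define $\pi$ and $\Pi$ as before. By (7) and a union bound, with probability tending to one, every such $\xi$ satisfies
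$$H(\Pi)\ge(K-1)H(\pi)-\ell_K.$$
In the proof of Lemma 2, this adds $2\ell_K/(K(K-1))=o(\ell_K^2)$ under the last square root. Hence (8) and (9) remain valid.

Let $k=\lceil64\ell_Kn\rceil$, so that $k/n\in[64\ell_K,65\ell_K]$ for large $n$. By (9), all disjoint sets of size $k$ satisfy $Q(P\times N)\ge\frac14(k/n)^2$. Averaging over uniformly random $k$-element subsets shows that $Q(P\times N)\ge\frac14\nu(P)\nu(N)$ for all larger disjoint sets as well. The design is thus $(65\ell_K,\frac14)$-mixing.

**Step 2: Transfer.** It remains to prove (6) for $r=2$ when $\nu$ is uniform on a finite set. List $L$ in increasing order of $f$ and $L^c$ in decreasing order. Let $j$ be the largest index for which the two $j$-th entries form a pair in $M$, with $j=0$ if there is none.

The first $j$ entries of the two lists form a product set inside $M$. By maximality of $j$, every pair in $M$ contains one of these $2j$ points. Therefore
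$$Q(M)\ge\zeta(j/n-\beta)_+^2,\qquad Q'(M)\le2Bj/n,$$
which gives (6) with $r=2$. Integrating as in Appendix A.2, with $\beta=65\ell_K$ and $\zeta=\frac14$, completes the proof. ∎
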